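# Markovian Network Equilibrium with Cube-Root Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markovian network equilibrium, every player follows an optimal policy of a Markov decision process whose costs depend on congestion. Yu, Calderone, Li, Ratliff and Açıkmeşe compute an $\epsilon$-optimal equilibrium, with variable demand or multi-commodity flow, in $O(1/\epsilon)$ rounds of dynamic programming. Standard acceleration needs $\tilde O(\epsilon^{-1/2})$ rounds. Under the same assumptions, we give a randomized algorithm whose entire arithmetic cost on large networks is that of $\tilde O(\epsilon^{-1/3})$ rounds. For networks of arbitrary size we obtain the exponent $4/9$. The output is always a feasible primal-dual pair with gap at most $\epsilon$. The main tool is a Newton step for the soft Bellman recursion, computed from a number of simulated trajectories that is small compared with the network.

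*Keywords:* Wardrop equilibrium, Markov decision process, arithmetic complexity, acceleration

## 1 Introduction

Congested transportation and communication systems are commonly analyzed through the Wardrop equilibrium, a flow in which every route in use is a cheapest one (Wardrop, 1952). When link costs are separable and nondecreasing, this flow minimizes a convex potential (Beckmann et al., 1956). Markovian models add uncertainty by replacing routes with sequences of decisions, which have either random costs (Baillon and Cominetti, 2008) or random outcomes (Calderone and Sastry, 2017). In the second case each player faces a Markov decision process (MDP).

Yu et al. (2019) extended the second model to players who may quit and to players with different ending times. Their Theorems 3 and 4 solve the resulting primal and dual problems in $O(\sigma TS^2A/\epsilon)$ operations for variable demand, and in $O(\sigma T^2S^2A/\epsilon)$ operations for multi-commodity flow. Here $T$, $S$ and $A$ count time steps, states and actions, and $\sigma$ is the sparsity of the transition kernel. To display the hidden factors, write

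$$N=|\mathbb T|\,\sigma TS^2A,\qquad \kappa=\max\{1,L\rho^2/\epsilon\},\tag{1}$$

where $\mathbb T$ is the set of ending times, $L$ is the Lipschitz constant of the costs, and $\rho$ is the total demand. One round of dynamic programming costs $O(N)$, and their Frank–Wolfe method costs $O(TN\kappa)$.

Known techniques already do better. Entropy smoothing with acceleration (Nesterov, 2005) is used in traffic assignment (Gasnikov et al., 2015; Oyama et al., 2020), and entropic mirror steps for MDPs reduce to dynamic programming (Moreno et al., 2023). A routine combination gives $\tilde O(TN\kappa^{1/2})$. This is the best worst-case bound linear in $N$ that we know for the model, and we use it as the benchmark.

Faster rates are available in related settings, but two obstacles prevent their use here.

a) Geometric rates carry further factors. That of Guillou et al. (2026) requires a full-support equilibrium and depends on its smallest entry. General interior-point and cutting-plane bounds are superlinear in the size of the network.

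b) The recent cubic rates over $\ell_1$ balls (Ouyang, 2026; Martínez-Rubio et al., 2026) count gradient evaluations and leave out the work of optimizing over the feasible set. In our problem that work is the main expense.

We make the following contributions.

1. We solve the primal and dual problems, allowing variable demand and multiple commodities together, in
$$\tilde O\big(TN\kappa^{1/3}+T^{7/4}N^{3/4}\kappa^{1/2}\big)$$
expected operations. Up to logarithms, this improves the benchmark by the factor $\min\{\kappa^{1/6},(N/T^3)^{1/4}\}$. The bound equals $\tilde O(TN\kappa^{1/3})$ once $N\ge T^3\kappa^{2/3}$.
2. We deduce the bound $\tilde O(T^{14/9}N\kappa^{4/9})$, which needs no relation between size and accuracy.

The closest technique is ball-oracle acceleration (Carmon et al., 2020), which builds on Monteiro and Svaiter (2013). Carmon et al. (2024) use it to obtain an $\epsilon^{-1/3}$ term for the minimum enclosing ball. Their method concerns a maximum of explicitly listed functions, and it evaluates individual functions in order to sample from a perturbed softmax. In an MDP, maxima and expectations alternate $T$ times, so the perturbed weight of one action can depend on the whole downstream network. We avoid these weights by sampling the Hessian under the unperturbed policy. Other borrowed ideas are credited where they appear.

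Section 2 reviews soft dynamic programming, and Section 3 puts the equilibrium problem in that form. Section 4 gives the algorithms and the main theorems. Section 5 discusses two examples and Section 6 concludes. The proofs are in the Appendix.

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $f^*$ for the convex conjugate of $f$. The notation $\tilde O$ hides fixed powers of $\log(2N\kappa)$. An *operation* is a real arithmetic operation, a comparison, a uniform draw from $[0,1]$, or an evaluation of $\exp$, $\ln$ or a cost function.

## 2 Preliminaries and background

An MDP has states $[S]$, actions $[A]$, horizon $T$ and transition probabilities $P_{sas'}$. As in Yu et al. (2019), $\sigma S$ is the larger of $\max_{s,a}|\{s':P_{sas'}>0\}|$ and $\max_{s',a}|\{s:P_{sas'}>0\}|$.

To treat all players at once, we use a finite *acyclic decision process* with a set $E$ of resources. It starts at a random node. Taking action $a$ at node $i$ uses at most one resource $e(i,a)$ and leads to a random next node. The process reaches a terminal node within $n$ decisions and never uses a resource twice. We pad trajectories with an idle action at the terminal node and write them as $(i_j,a_j)_{j\in[n]}$.

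Let $X\in\{0,1\}^E$ indicate the resources used, so that $\|X\|^2\le n$. Let $\mathcal X$ be the set of vectors $\mathbb EX$ obtained from randomized Markov policies. The next algorithm is the soft Bellman recursion of Ziebart et al. (2010). In it, $\theta_{e(i,a)}=0$ when no resource is used.

> **Algorithm 1: Soft induction.** Input: $\theta\in\mathbb R^E$.
>
> 1. Set $V=0$ at the terminal node. At the other nodes, in backward order, set
> $$Q(i,a)=\theta_{e(i,a)}+\mathbb E[V(i')\mid i,a],\qquad V(i)=\ln\sum_a \exp Q(i,a),$$
> where $i'$ is the next node.
> 2. Set $\pi_\theta(a\mid i)=\exp(Q(i,a)-V(i))$ and $G(\theta)=\mathbb E\,V(i_1)$.
> 3. In forward order, compute the probability of visiting each pair $(i,a)$ under $\pi_\theta$, and hence $\mathbb EX$.

The cost is linear in the number of nonzero transitions. Since log-sum-exp dominates the maximum, backward induction gives

$$G(\theta)\ge\max_{x\in\mathcal X}\langle\theta,x\rangle.\tag{2}$$

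Let $\mathbb E_i$ and $\mathbb E_{ia}$ denote expectation under $\pi_\theta$ for a trajectory started at node $i$ and at the pair $(i,a)$, respectively. Define

$$\Delta(i,a)=\mathbb E_{ia}X-\mathbb E_iX,\qquad \delta_j^v=\langle v,\Delta(i_j,a_j)\rangle,\qquad M_j^v=\sum_{l\le j}\delta_l^v .$$

Derivative formulas of the following kind are known; see Schlaginhaufen and Kamgarpour (2026).

**Lemma 1.** *The function $G$ is smooth and convex, and under $\pi_\theta$,*

$$\nabla G(\theta)=\mathbb EX,\qquad \nabla^2G(\theta)=\sum_{j=1}^n\mathbb E\big[\Delta(i_j,a_j)\Delta(i_j,a_j)^\top\big]\preceq nI,$$

$$\nabla^3G(\theta)[v,v,w]=\mathbb E\big[(M_n^v)^2M_n^w\big].$$

*From any starting node, $M^w$ is a martingale with $\mathbb E_i(M_n^w)^2\le n\|w\|^2$.*

*Proof.* Given in Appendix A.1.

## 3 Markovian network equilibrium

### 3.1 Variable demand and multi-commodity flow

**Game 1.** For each $\tau\in\mathbb T\subseteq[T]$, $t\le\tau$ and $s\in[S]$, a mass $p^\tau_{ts}\ge0$ of players with ending time $\tau$ arrives in state $s$ at time $t$. An arriving player either quits and pays $\psi_{ts}$, or follows the MDP through time $\tau$ and pays $\phi_{t's'a}$ for taking action $a$ in state $s'$ at time $t'$. Each cost is evaluated at the total mass making the same choice.

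**Assumption 1.** The total demand $\rho=\sum_{\tau,t,s}p^\tau_{ts}$ is positive. All functions $\phi_{tsa}$ and $\psi_{ts}$ are nondecreasing and $L$-Lipschitz on $[0,\rho]$, with $L>0$.

A flow $(y,z)$ is *feasible* if, with $y^\tau_{0sa}=0$,

$$\sum_a y^\tau_{tsa}=p^\tau_{ts}-z^\tau_{ts}+\sum_{s',a}P_{s'as}\,y^\tau_{t-1,s'a},\qquad y\ge0,\qquad 0\le z\le p,\tag{3}$$

for all $\tau\in\mathbb T$, $t\le\tau$ and $s\in[S]$.

The resources $e\in E$ are the triples $(t,s,a)$ and the pairs $(t,s)$. Their loads are $\ell_{tsa}=\sum_{\tau\ge t}y^\tau_{tsa}$ and $\ell_{ts}=\sum_{\tau\ge t}z^\tau_{ts}$. Write $\phi_e$ for the cost of either kind of resource, and $F_e(\ell)=\int_0^\ell\phi_e$. The primal and dual problems are

$$\min_{(y,z)\text{ feasible}}\ \sum_eF_e(\ell_e),\tag{4}$$

$$\max_{\phi_e(0)\le u_e\le\phi_e(\rho)}\ \Big\{\min_{(y,z)\text{ feasible}}\langle u,\ell\rangle-\sum_e\max_{0\le q\le\rho}\big(u_eq-F_e(q)\big)\Big\}.\tag{5}$$

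By weak duality, if the objective values of a feasible pair differ by at most $\epsilon$, then both members are $\epsilon$-optimal.

**Remark 1.** Taking $\mathbb T=\{T\}$ gives the variable demand problem of Yu et al. (2019). Imposing $z=0$ gives their multi-commodity problem, and everything below covers that case after deleting the quitting action. Their Theorems 1 and 2 identify the solutions with Wardrop equilibria. Problem (5) is their dual with the state potentials eliminated. One round of backward induction recovers the potentials.

### 3.2 Reduction to one decision process

Create an *entry node* and a *play node* for each $(\tau,t,s)$ with $t\le\tau$, and start at that entry node with probability $p^\tau_{ts}/\rho$.

- At the entry node, quitting uses resource $(t,s)$ and terminates. Playing uses no resource and leads to the play node.
- At the play node, action $a$ uses resource $(t,s,a)$. It terminates if $t=\tau$. Otherwise it leads to play node $(\tau,t+1,s')$ with probability $P_{sas'}$.

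This process has $n=T+1$ and $O(N)$ nonzero transitions. Moreover $|E|\le2N$ and

$$G(0)\le D:=n\ln(2A).$$

The visiting probabilities of any policy, multiplied by $\rho$, satisfy (3). Conversely, a feasible flow is generated by the policy that chooses actions in proportion to that flow. Hence $\mathcal X$ is the convex set of feasible vectors $\ell/\rho$.

Next we normalize the costs. Divide $[0,1]$ into $\lceil4|E|\kappa\rceil$ equal cells. Let $f_e'$ be the piecewise linear interpolant of $q\mapsto\phi_e(\rho q)/(L\rho)$ on this grid, extended by constants outside $[0,1]$. The grid is never stored. Put $f_e(q)=\int_0^qf_e'$ and $f(x)=\sum_ef_e(x_e)$. Then $f$ is convex with 1-Lipschitz gradient on $\mathbb R^E$, so $f^*$ is 1-strongly convex.

Our measure of progress is

$$\Phi(B,x,\theta)=Bf(x)+Bf^*(-\theta/B)+G(\theta),\qquad B>0,\ x\in\mathcal X.$$

**Lemma 2.** *Under Assumption 1, the following hold.*

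*(i) $\Phi\ge0$. If $\Phi(B,x,\theta)\le3D$ and $B\ge B_*:=6D\kappa$, then any feasible flow with load $\rho x$, together with the prices $-L\rho\theta/B$, is a feasible pair for (4)–(5) with gap at most $\epsilon$.*

*(ii) For $c_1>0$ and $c_2\in\mathbb R$, the minimizer of $f_e^*(u)+c_1u^2/2-c_2u$ can be computed exactly in $\tilde O(1)$ operations.*

*Proof.* Given in Appendix A.2.

## 4 Efficient algorithms via sampled quadratic models

We first show that $G$ has an accurate quadratic model on a small ball, and that this model can be minimized by simulation. We then use the model to take long accelerated steps.

The parameters are

$$\lambda=\min\Big\{\frac{\kappa^{1/3}}n,\frac{N^{1/2}}{n^{5/2}}\Big\},\qquad r=\frac1{256J^2\sqrt n},\qquad \eta=2^{-J/4},$$

$$m=\big\lceil(2^{13}n^2\lambda J^4)^2\big\rceil,\qquad K=2\Big\lceil2+\log_2B_*+3\sqrt{B_*/\lambda}+24D\lambda/r^2\Big\rceil .$$

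Here $J=\lceil C\ln(nA\kappa)\rceil$, and the absolute constant $C$ is large enough that

$$2^{J/4}\ge4n^4(1+\lambda),\qquad 4B_*\eta\le r,\qquad KB_*\eta^2\le1.\tag{6}$$

Such a constant exists. Indeed $n^{-5/2}\le\lambda\le\kappa$, so each condition asks a fixed power of $2^J$ to exceed a quantity polynomially bounded in $n$, $A$, $\kappa$ and $J$.

### 4.1 Quadratic models and simulation

Schlaginhaufen and Kamgarpour (2026) control the variation of $\nabla^2G$ through a uniform bound on $|M_n^w|$. Bounding the $n$ increments separately would cost an extra factor $n$ here. We replace this factor by a logarithm, at the price of an additive term $I/\lambda$.

**Lemma 3.** *Let $H=\nabla^2G(\vartheta)$ for any $\vartheta\in\mathbb R^E$. If $\|w\|\le4r$, then*

$$-\frac{H+I/\lambda}{8J}\preceq\nabla^2G(\vartheta+w)-H\preceq\frac{H+I/\lambda}{8J}.$$

*Proof.* Given in Appendix A.3.

The matrix $H$ may be dense, but it has a sparse unbiased estimator. Choose $j\in[n]$ uniformly and simulate $\pi_\vartheta$ up to $(i_j,a_j)$. Then draw four conditionally independent continuations: $X^1,X^3$ started at the pair $(i_j,a_j)$, and $X^2,X^4$ started at the node $i_j$. By Lemma 1,

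$$Z=n(X^1-X^2)(X^3-X^4)^\top\quad\text{satisfies}\quad \mathbb EZ=H,\qquad\|Z\|\le2n^2.\tag{7}$$

Sampled Hessian-vector products are a familiar way to compute Newton steps (Agarwal et al., 2017). We combine them with regularized dual averaging (Xiao, 2010), which lets us evaluate only the coordinates that a sample touches.

**Lemma 4.** *Let $k$ be proper, closed and $\nu$-strongly convex with $\nu\ge1/\lambda$, and let $\bar v$ minimize $\frac12v^\top Hv+k(v)$. With independent samples $Z_l$ from (7), define for $l\in[m]$*

$$v_l=\arg\min_v\Big\{\Big\langle\sum_{l'<l}Z_{l'}v_{l'},v\Big\rangle+l\,k(v)+n^2\sqrt m\,\|v\|^2\Big\}.\tag{8}$$

*Let $\hat v=v_l$ for an independent uniform index $l\in[m]$. With probability at least $1-1/(8J^2)$,*

$$(\hat v-\bar v)^\top(I+H/\nu)(\hat v-\bar v)\le\frac{\|\bar v\|^2}{(8J)^2}.\tag{9}$$

*If $k$ is separable and each scalar problem in (8) costs $\tilde O(1)$ operations, then computing $\hat v$ costs $\tilde O(N)$ operations.*

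*Proof.* Given in Appendix A.4.

### 4.2 Iterative algorithms using quadratic models

Fix a current triple $(B,x,\theta)$ and let $\alpha=\sqrt{\lambda B}$. For $0\le\gamma\le\alpha/(B+\alpha)$, define the residual

$$R_\gamma(\xi)=\xi-(1-\gamma)x-\gamma\nabla G\big(\theta-\alpha\nabla f(\xi)\big).$$

At a zero of $R_\gamma$, a fraction $\gamma$ of the players switches to a policy that anticipates the congestion caused by the switch. For the largest $\gamma$, this is a contracting proximal step in the sense of Doikov and Nesterov (2020). Reducing $\gamma$ adapts the momentum damping of Carmon et al. (2022).

For $\gamma>0$ we find such a zero through a dual problem. Put $\vartheta=\theta-\alpha\nabla f(x)$ and

$$h_\gamma(w)=\frac\alpha\gamma f^*\Big(\nabla f(x)-\frac w\alpha\Big)+\frac{1-\gamma}\gamma\langle x,w\rangle,\qquad w_\gamma=\arg\min_w\{G(\vartheta+w)+h_\gamma(w)\}.$$

Since $\alpha\gamma\le\alpha^2/B=\lambda$, the separable function $h_\gamma$ is $1/\lambda$-strongly convex. Algorithm 2 approaches $w_\gamma$ by Newton steps with geometrically decreasing regularization, an idea used by Marteau-Ferey et al. (2019).

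> **Algorithm 2: Sampled Newton method.** Input: $B,x,\theta$ and $\gamma>0$.
>
> 1. Run Algorithm 1 at $\vartheta$, and set $w^0=0$.
> 2. For $j=1,\dots,J$:
>    - Set $\mu_j=n2^{-j}$, and compute $\nabla G(\vartheta+w^{j-1})$ by Algorithm 1.
>    - Compute $\hat v$ as in Lemma 4, with $H=\nabla^2G(\vartheta)$, $\nu=\mu_j+1/\lambda$ and
>    $$k(v)=\langle\nabla G(\vartheta+w^{j-1}),v\rangle+\tfrac{\mu_j}2\|v\|^2+h_\gamma(w^{j-1}+v).$$
>    - Set $w^j=w^{j-1}+\hat v$.
> 3. Return $\xi=(1-\gamma)x+\gamma\nabla G(\vartheta+w^J)$.

By Lemmas 2(ii) and 4, every call costs $\tilde O(N)$ operations.

**Lemma 5.** *Let $0<\gamma\le\alpha/(B+\alpha)$, and write $W(\xi)=\alpha(\nabla f(x)-\nabla f(\xi))$.*

*(i) Every $\xi\in\mathbb R^E$ satisfies $\|W(\xi)-w_\gamma\|\le\alpha\|R_\gamma(\xi)\|$.*

*(ii) If $\|w_\gamma\|\le r$ and (9) holds in all $J$ steps of Algorithm 2, then its output satisfies $\|R_\gamma(\xi)\|\le\eta$.*

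*Proof.* Given in Appendix A.5.

The outer method tries the largest $\gamma$ first and bisects if the residual is too large. Every vector $x$ that it forms is a convex combination of outputs of Algorithm 1. We maintain the same combination of the underlying flows.

> **Algorithm 3: Damped accelerated method.**
>
> 1. Set $B=1$, $\theta=-\nabla f(0)$ and $x=\nabla G(\theta)$.
> 2. Repeat $K$ times:
>    - Set $\alpha=\sqrt{\lambda B}$ and $\gamma_+=\alpha/(B+\alpha)$. Obtain $\xi$ from Algorithm 2 at $\gamma_+$.
>    - *Full step.* If $\|R_{\gamma_+}(\xi)\|\le\eta$, set $\gamma=\gamma_+$.
>    - *Damped step.* Otherwise set $(\gamma,\xi)=(0,x)$ and do the following $J$ times. Obtain $\xi'$ from Algorithm 2 at $\gamma'=(\gamma+\gamma_+)/2$. If $\|R_{\gamma'}(\xi')\|\le\eta$, set $(\gamma,\xi)=(\gamma',\xi')$; if not, set $\gamma_+=\gamma'$.
>    - With $u=\nabla f(\xi)$, $d=\nabla G(\theta-\alpha u)$ and $\beta=\gamma B/(1-\gamma)$, update
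>    $$(B,x,\theta)\leftarrow\big(B+\beta,\ (1-\gamma)x+\gamma d,\ \theta-\beta u\big).$$
>    - If $B\ge B_*$, return the flow underlying $x$ and the prices $-L\rho\theta/B$.
> 3. Restart from line 1.

Full steps make $B$ grow quickly. A damped step, unless caused by a sampling error, must change the costs substantially, and this lowers $\Phi$. Balancing the numbers of the two kinds of step gives the main result.

**Theorem 1.** *Suppose Assumption 1 holds, and let $N$ and $\kappa$ be as in (1). Algorithm 3 terminates almost surely, and its output is always a feasible pair for (4)–(5) with gap at most $\epsilon$. Its expected number of operations is*

$$\tilde O\big(TN\kappa^{1/3}+T^{7/4}N^{3/4}\kappa^{1/2}\big).$$

*In particular, this number is $\tilde O(TN\kappa^{1/3}+T^4\kappa)$, and it is $\tilde O(TN\kappa^{1/3})$ when $N\ge T^3\kappa^{2/3}$.*

*Proof.* Given in Appendix A.6.

The bound does not involve the free-flow costs $\phi_e(0)$, a lower bound on the slopes, or the smallest positive probability or equilibrium flow. Its second term matters only when the network is small relative to the accuracy. On the smallest networks we can switch to a cutting-plane method.

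**Theorem 2.** *Under Assumption 1, for every network and every $\epsilon>0$, a feasible pair for (4)–(5) with gap at most $\epsilon$ can be computed in $\tilde O(T^{14/9}N\kappa^{4/9})$ expected operations.*

*Proof.* Given in Appendix A.7.

## 5 Examples

### 5.1 Networks of bounded degree

Consider a ride-sharing network in which $T$, $A$ and the degree $\sigma S$ stay bounded while the number $S$ of zones grows. Then $N=\Theta(S)$. If drivers are spread evenly, congestion contributes $O(L\rho^2/S)$ to the potential, so a useful accuracy should be finer than this. For $\epsilon=L\rho^2/S^{3/2}$, the bounds are as follows, up to logarithms.

| Method | Operations | In this example |
|---|---|---|
| Frank–Wolfe (Yu et al., 2019) | $TN\kappa$ | $S^{5/2}$ |
| Entropic acceleration | $TN\kappa^{1/2}$ | $S^{7/4}$ |
| Algorithm 3 | $TN\kappa^{1/3}+T^{7/4}N^{3/4}\kappa^{1/2}$ | $S^{3/2}$ |

For comparison, forming a single dense $S\times S$ Newton matrix takes at least $S^2$ operations.

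### 5.2 Sparse linear equations

This example shows what an exponent below $1/3$ in Theorem 2 would imply. Let $U\in\mathbb R^{q\times q}$ have $O(1)$ nonzeros in each row and column, with columns of unit $\ell_1$ norm. Suppose $U\zeta=b$ has a solution in $[-1,1]^q$.

Take $T=2$ and $\mathbb T=\{2\}$, with no quitting. The states are $(i,\varsigma)\in[q]\times\{\pm1\}$ and the actions are $a=\pm1$. Mass $1/q$ starts at each state $(j,1)$ at time 1. Action $a$ leads from $(j,\pm1)$ to $(i,a\operatorname{sign}U_{ij})$ with probability $|U_{ij}|$. Costs vanish at time 1. At time 2, an action in state $(i,\varsigma)$ with load $\ell$ costs $\ell-\varsigma b_i/(4q)$.

Write the flows at time 1 as $(1+a\zeta_j)/(2q)$, with $\zeta\in[-1,1]^q$. The mass reaching $(i,\varsigma)$ is then $(\sum_j|U_{ij}|+\varsigma(U\zeta)_i)/(2q)$. Splitting it evenly between the two actions is optimal, and gives the potential

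$$\frac{\|U\zeta-b\|^2}{8q^2}+\text{constant}.$$

Accuracy $\epsilon=1/(8q^3)$ therefore yields $\|U\zeta-b\|^2\le1/q$, with $N=O(q)$ and $\kappa=8q^3$. Accelerated projected gradient descent reaches this residual in $O(q^2)$ operations. A bound $\tilde O(N\kappa^c)$ with $c<1/3$, valid for all sizes at $T=2$, would reach it in subquadratic time. This is a reduction and not an unconditional lower bound.

## 6 Conclusion

We lowered the accuracy exponent for Markovian network equilibrium from $1$, or $1/2$ with standard acceleration, to $1/3$ on large networks and $4/9$ on all networks. Several limitations remain. We do not prove that either exponent is optimal. The algorithm uses randomness and exact real arithmetic with $\exp$ and $\ln$. Its logarithmic factors are large, and we make no claim about practical speed. Finally, for one-stage problems Carmon et al. (2024) also reduce the dependence on the length of a row, and we do not obtain the analogous saving in $\sigma S$.

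## A Appendix

### A.1 Proof of Lemma 1

Smoothness is clear from Algorithm 1. Let $\partial_v$ denote the derivative in $\theta$ along $v$. Backward induction gives

$$\partial_vQ(i,a)=\mathbb E_{ia}\langle v,X\rangle,\qquad \partial_vV(i)=\mathbb E_i\langle v,X\rangle.$$

Thus $\nabla G=\mathbb EX$ and $\partial_w\ln\pi_\theta(a_j\mid i_j)=\delta_j^w$. The logarithm of the probability of a trajectory therefore has derivative $M_n^w$.

Given the history up to $i_j$, the increment $\delta_j^w$ has mean zero, so $M^w$ is a martingale. Given also $a_j$, the conditional mean of $\langle v,X\rangle$ is $\delta_j^v$ plus a function of the history up to $i_j$. Hence

$$\partial_w\partial_vG=\mathbb E[\langle v,X\rangle M_n^w]=\sum_j\mathbb E[\delta_j^v\delta_j^w]=\mathbb E[M_n^vM_n^w].\tag{A.1}$$

This proves the Hessian formula and convexity. Taking $v=w$ and applying Cauchy–Schwarz gives $\mathbb E(M_n^w)^2\le\mathbb E\langle w,X\rangle^2\le n\|w\|^2$. The argument applies from any starting node. Applied from a starting pair, it gives

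$$\partial_w\partial_vQ(i_j,a_j)=\mathbb E\Big[\sum_{l>j}\delta_l^v\delta_l^w\ \Big|\ i_j,a_j\Big].$$

Now differentiate $\sum_j\mathbb E(\delta_j^v)^2$ along $w$. The term $\partial_w\partial_vV(i_j)$ is orthogonal to $\delta_j^v$, so

$$\nabla^3G[v,v,w]=\sum_j\mathbb E\big[(\delta_j^v)^2M_j^w+2M_{j-1}^v\delta_j^v\delta_j^w\big].$$

By the martingale property, the $j$th summand equals $\mathbb E[(M_j^v)^2M_j^w-(M_{j-1}^v)^2M_{j-1}^w]$. The sum telescopes to the stated formula. ∎

### A.2 Proof of Lemma 2

(i) Let $u=-\theta/B$. By (2) and Fenchel's inequality,

$$\Phi/B\ \ge\ f(x)+f^*(u)-\min_{x'\in\mathcal X}\langle u,x'\rangle\ \ge\ 0.$$

Under the hypotheses, the middle expression is at most $1/(2\kappa)$. In particular $f^*(u)$ is finite, so $u_e\in[f_e'(0),f_e'(1)]$. Thus $L\rho u$ is feasible for (5), and the supremum defining $f_e^*(u_e)$ is attained in $[0,1]$.

The interpolated function is 1-Lipschitz, so $|f_e(q)-F_e(\rho q)/(L\rho^2)|\le1/(4|E|\kappa)$ on $[0,1]$. The conjugates taken over $[0,1]$ differ by at most the same amount. Summing both errors over $E$, the gap in (4)–(5) is at most

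$$L\rho^2\Big(\frac1{2\kappa}+\frac1{2\kappa}\Big)\le\epsilon.$$

(ii) The optimality condition $c_2-c_1u\in\partial f_e^*(u)$ says that $u=f_e'(q)$, where $q+c_1f_e'(q)=c_2$. The left side of this equation is strictly increasing and piecewise linear in $q$. Binary search over the grid finds the correct piece, and one linear equation then gives $q$. ∎

### A.3 Proof of Lemma 3

Assume $w\ne0$ and put $b=\sqrt n\|w\|$. Then $|\delta_j^w|\le2b$. We bound the tail of $M_n^w$, at an arbitrary parameter $\theta$, by the stopping argument of the John–Nirenberg inequality.

Cut the trajectory into consecutive blocks, closing a block as soon as the sum of its increments exceeds $2b$ in absolute value. Condition on the history up to the first node of a block. By Lemma 1 and Kolmogorov's maximal inequality, that block closes with probability at most $1/4$. Every block contributes at most $4b$ to $|M_n^w|$, so $|M_n^w|>4bJ$ requires at least $J$ closed blocks. Therefore

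$$\Pr(|M_n^w|>4bJ)\le4^{-J}.$$

We always have $|M_n^w|\le2nb$ and $(M_n^v)^2\le4n^3\|v\|^2$. Lemma 1 and (6) now give

$$|\nabla^3G(\theta)[v,v,w]|\le4bJ\,v^\top\nabla^2G(\theta)v+8n^4b\,4^{-J}\|v\|^2\le4bJ\,v^\top\big(\nabla^2G(\theta)+I/\lambda\big)v.$$

For $v\ne0$, the function $g(t)=v^\top(\nabla^2G(\vartheta+tw)+I/\lambda)v$ thus satisfies

$$|(\ln g)'|\le4bJ\le16\sqrt n\,rJ=\frac1{16J}.$$

Hence $|g(1)-g(0)|\le(e^{1/(16J)}-1)g(0)\le g(0)/(8J)$. ∎

### A.4 Proof of Lemma 4

Put $\omega=2n^2\sqrt m$ and $g_l=Z_lv_l$, and let $\Psi_l$ be the objective in (8). It is $\omega$-strongly convex, so for every $v$,

$$\Psi_l(v)+\langle g_l,v\rangle\ge\Psi_l(v_l)+\langle g_l,v_l\rangle-\frac{\|g_l\|^2}{2\omega}.$$

For $l<m$ take $v=v_{l+1}$, so that the left side is $\Psi_{l+1}(v_{l+1})-k(v_{l+1})$. For $l=m$ take $v=\bar v$. Summing, and using $\Psi_1(v_1)\ge k(v_1)$, gives

$$\sum_{l=1}^m\big[\langle g_l,v_l-\bar v\rangle+k(v_l)-k(\bar v)\big]\le\frac\omega2\|\bar v\|^2+\sum_{l=1}^m\frac{\|g_l\|^2}{2\omega}.\tag{A.2}$$

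Write $\mathcal E_l=\mathbb E[(v_l-\bar v)^\top(H+\nu I)(v_l-\bar v)]$. The conditional mean of $g_l$ is $Hv_l$, and $-H\bar v\in\partial k(\bar v)$. By strong convexity of $k$, the $l$th term on the left of (A.2) has expectation at least $\mathcal E_l/2$.

On the right, (7) gives

$$\frac{\|g_l\|^2}{2\omega}\le\frac{2n^2}{\sqrt m}\big(\|\bar v\|^2+\|v_l-\bar v\|^2\big),$$

and $2n^2/\sqrt m\le1/(4\lambda)\le\nu/4$. Consequently $\frac14\sum_l\mathcal E_l\le3n^2\sqrt m\,\|\bar v\|^2$. The left side of (9) therefore has expectation

$$\frac1{m\nu}\sum_l\mathcal E_l\le\frac{12n^2\lambda}{\sqrt m}\|\bar v\|^2\le\frac{12}{2^{13}J^4}\|\bar v\|^2.$$

Markov's inequality bounds the failure probability by $768/(2^{13}J^2)\le1/(8J^2)$. If $\bar v=0$, the error vanishes almost surely.

It remains to count operations. Build cumulative probability tables for the initial law, the transitions and $\pi_\vartheta$, at cost $O(N)$. Each sample (7) then takes $\tilde O(n)$ operations by binary search, and is stored as two sparse vectors.

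Draw the output index in advance, and store only the array $\sum_{l'<l}g_{l'}$. Forming $g_l$ requires at most $2n$ coordinates of $v_l$, each obtained from this array by one scalar problem. Adding $g_l$ changes at most $2n$ entries. Only the output vector is evaluated in full. The total is $\tilde O(N+mn)$, and $mn=\tilde O(n^5\lambda^2+n)=\tilde O(N)$. ∎

### A.5 Proof of Lemma 5

(i) Set $\xi_\gamma=(1-\gamma)x+\gamma\nabla G(\vartheta+w_\gamma)$. The optimality condition for $w_\gamma$ reads $\xi_\gamma\in\partial f^*(\nabla f(x)-w_\gamma/\alpha)$, that is, $w_\gamma=W(\xi_\gamma)$. Since $\vartheta+W(\xi)=\theta-\alpha\nabla f(\xi)$, it follows that $R_\gamma(\xi_\gamma)=0$.

For any $\xi$, put $w=W(\xi)$. Cocoercivity of $\nabla f$ and monotonicity of $\nabla G$ give

$$\begin{aligned}\|w-w_\gamma\|^2&\le-\alpha\langle w-w_\gamma,\xi-\xi_\gamma\rangle\\&=-\alpha\big\langle w-w_\gamma,\ R_\gamma(\xi)+\gamma\big(\nabla G(\vartheta+w)-\nabla G(\vartheta+w_\gamma)\big)\big\rangle\\&\le\alpha\|w-w_\gamma\|\,\|R_\gamma(\xi)\|.\end{aligned}$$

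(ii) Let $c=1/(8J)$. For $j\ge0$ put $\mu_j=n2^{-j}$, $\nu_j=\mu_j+1/\lambda$ and $\|v\|_j^2=v^\top(I+H/\nu_j)v$. Then

$$\|v\|\le\|v\|_j\le\sqrt2\,\|v\|_{j-1}\quad(j\ge1),\qquad \|v\|\le\|v\|_0\le\sqrt2\,\|v\|.$$

Write $\varepsilon_j=\|w^j-w_\gamma\|_j$, so that $\varepsilon_0\le\sqrt2\,r$. We prove by induction that

$$\varepsilon_j\le(\mu_j/\nu_j+4c)\,\varepsilon_{j-1}.\tag{A.3}$$

The earlier instances of (A.3) give $\varepsilon_{j-1}\le(1+4c)^J\sqrt2\,r\le3r$. Thus the segment from $w_\gamma$ to $w^{j-1}$ lies in the ball of radius $4r$ about the origin. Let $\bar H$ be the average of $\nabla^2G(\vartheta+\cdot)$ over this segment. By Lemma 3,

$$|v^\top(H-\bar H)v'|\le c\,\nu_j\|v\|_j\|v'\|_j\quad\text{for all }v,v'.$$

Let $\bar v$ be the exact minimizer of the model in step $j$. Put $s=w^{j-1}-w_\gamma$ and $\bar s=s+\bar v$. The two optimality conditions are

$$-\nabla G(\vartheta+w^{j-1})-(H+\mu_jI)\bar v\in\partial h_\gamma(w^{j-1}+\bar v),\qquad-\nabla G(\vartheta+w_\gamma)\in\partial h_\gamma(w_\gamma).$$

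Subtracting them and using the $1/\lambda$-strong monotonicity of $\partial h_\gamma$ yields

$$\nu_j\|\bar s\|_j^2\le\big\langle(\mu_jI+H-\bar H)s,\bar s\big\rangle\le\big(\mu_j\|s\|+c\,\nu_j\|s\|_j\big)\|\bar s\|_j.$$

Hence $\|\bar s\|_j\le(\mu_j/\nu_j+\sqrt2\,c)\,\varepsilon_{j-1}$. By (9),

$$\|\hat v-\bar v\|_j\le c(\|s\|+\|\bar s\|)\le c(2+\sqrt2\,c)\,\varepsilon_{j-1}.$$

Adding the two estimates proves (A.3), because $2+\sqrt2+\sqrt2\,c\le4$.

For $j\ge J/2$, condition (6) gives $\mu_j/\nu_j\le\lambda n2^{-J/2}\le1/4$ and $4c\le1/4$. These steps at least halve the error, so $\varepsilon_J\le3r\,2^{-J/2}\le2^{-J/2}$.

Since $\nabla G$ is $n$-Lipschitz, the output satisfies $\|\xi-\xi_\gamma\|\le n2^{-J/2}$. The map $R_\gamma$ has Lipschitz constant at most $1+\gamma\alpha n\le1+\lambda n$. By (6), $\|R_\gamma(\xi)\|\le n(1+\lambda n)2^{-J/2}\le\eta$. ∎

### A.6 Proof of Theorem 1

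Let $\Gamma(x,u)=f(x)+f^*(u)-\langle u,x\rangle$. Because $f$ is convex with 1-Lipschitz gradient,

$$\tfrac12\|\nabla f(x)-\nabla f(\xi)\|^2\le\Gamma(x,\nabla f(\xi))\le\tfrac12\|x-\xi\|^2.\tag{A.4}$$

Convexity of $G$ gives $G(\theta)-\langle\theta,\nabla G(\theta)\rangle\le G(0)\le D$. Therefore

$$\theta=-B\nabla f(\xi),\quad x=\nabla G(\theta)\quad\Longrightarrow\quad\Phi(B,x,\theta)\le\tfrac B2\|x-\xi\|^2+D.\tag{A.5}$$

In particular, the initial value of $\Phi$ is at most $n/2+D\le2D$.

*One iteration.* Let $(B',x',\theta')$ be the updated triple and $\Phi'$ the corresponding value of $\Phi$. The accepted pair always satisfies $\|\xi-x'\|=\|R_\gamma(\xi)\|\le\eta$. This includes the pair $(0,x)$, whose residual is zero. Moreover $0\le\beta\le\alpha$ and $B'x'=Bx+\beta d$. Since $B<B_*$ and $\lambda\le B_*$, we also have $\alpha\le B_*$ and $B'\le2B_*$.

Convexity of $f^*$ and of $G$ gives

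$$B'f^*(-\theta'/B')\le Bf^*(-\theta/B)+\beta f^*(u),$$

$$G(\theta')-G(\theta)\le\frac\beta\alpha\big(G(\theta-\alpha u)-G(\theta)\big)\le-\beta\langle u,d\rangle.$$

Combining these with (A.4) and $\alpha^2=\lambda B$, we obtain

$$\Phi'-\Phi\le B'\Gamma(x',u)-B\Gamma(x,u)\le B_*\eta^2-\frac{\|W(\xi)\|^2}{2\lambda}.\tag{A.6}$$

*Correctness.* Inequality (A.6) holds for every outcome of the random choices. By (6), $\Phi\le2D+1\le3D$ throughout a run of at most $K$ iterations. Lemma 2(i) then shows that any output is feasible and has gap at most $\epsilon$.

*Full steps.* A full step has $B'=B+\sqrt{\lambda B}$. If $B<\lambda$, it at least doubles $B$. If $B\ge\lambda$, it increases $\sqrt B$ by at least $\sqrt\lambda/3$. Since $B$ starts at $1$ and never decreases, a run contains at most $2+\log_2B_*+3\sqrt{B_*/\lambda}$ full steps.

*Damped steps.* Call an iteration *good* if (9) holds in all of its at most $J(J+1)\le2J^2$ Newton steps. By Lemma 4, each iteration is good with conditional probability at least $3/4$.

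In a good damped iteration, the residual test failed at the final value of $\gamma_+$. Lemma 5(ii) therefore gives $\|w_{\gamma_+}\|>r$. Bisection leaves $\gamma_+-\gamma\le2^{-J}$, and points of $\mathcal X$ have norm at most $\sqrt n$. Hence the accepted $\xi$ satisfies

$$\|R_{\gamma_+}(\xi)\|\le\eta+2\sqrt n\,2^{-J}\le2\eta.$$

Lemma 5(i) and (6) give $\|W(\xi)\|\ge r-2B_*\eta\ge r/2$. The last term of (A.6) thus subtracts at least $r^2/(8\lambda)$. Summing (A.6) over the run and using $\Phi\ge0$ shows that there are at most $24D\lambda/r^2$ good damped iterations.

*Operation count.* By the choice of $K$, a run that ends in a restart has at least $K/2$ iterations that are not good. The expected number of such iterations is at most $K/4$. A restart therefore has probability at most $1/2$, and the expected number of runs is at most two.

Each iteration costs $\tilde O(N)$ operations, and

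$$K=\tilde O\big(1+n^2\lambda+\sqrt{n\kappa/\lambda}\big)=\tilde O\big(n\kappa^{1/3}+n^{7/4}N^{-1/4}\kappa^{1/2}\big).$$

Since $n\le2T$, this proves the main bound. Its second term equals $(TN\kappa^{1/3})^{3/4}(T^4\kappa)^{1/4}$, which gives the two stated consequences. ∎

### A.7 Proof of Theorem 2

We use the following result of Lee et al. (2015). Suppose a convex set in $\mathbb R^k$ lies in a box of radius $R$ and has a separation oracle, and let $0<\varrho<R$. Their algorithm finds a point of the set, or certifies that the set contains no ball of radius $\varrho$. In expectation it uses $O(k\log(kR/\varrho))$ oracle calls and $O(k^3\log^{O(1)}(kR/\varrho))$ further operations.

Let $B=B_*$, $\Lambda=nB$ and $\chi(u)=\nabla G(-Bu)$. The map $-\chi$ is the $\Lambda$-Lipschitz gradient of a convex function, so $u\mapsto u+\chi(u)/\Lambda$ is nonexpansive. Define

$$\mathcal P(u)=\arg\min_{u'}\Big\{f^*(u')+\frac\Lambda2\big\|u'-u-\chi(u)/\Lambda\big\|^2\Big\}.$$

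By Lemma 2(ii), one evaluation of $\mathcal P$ costs $\tilde O(N)$. As $f^*$ is 1-strongly convex, $\mathcal P$ is a contraction with factor $\Lambda/(\Lambda+1)$. Its fixed point satisfies $u^\star=\nabla f(\chi(u^\star))$, so $\|u^\star-\nabla f(0)\|_\infty\le1$. For $g=u-\mathcal P(u)$, the contraction property gives

$$\langle g,u-u^\star\rangle\ge\frac{\|u-u^\star\|^2}{2\Lambda},\qquad\|g\|\le2\|u-u^\star\|.\tag{A.7}$$

Put $\delta=1/(4\Lambda^4)$, and let $\mathcal B$ be the ball of radius $\delta/(8\Lambda)$ about $u^\star$. If $\|g\|>\delta$, then (A.7) gives

$$\langle g,u-u'\rangle\ge\frac{\|g\|(\|g\|-\delta)}{8\Lambda}>0\quad\text{for all }u'\in\mathcal B.$$

So $g$ separates $u$ from $\mathcal B$.

Run the cutting-plane method in the box of radius $2$ about $\nabla f(0)$, with $\varrho=\delta/(16\Lambda)$, and stop at the first point with $\|g\|\le\delta$. The method cannot certify that $\mathcal B$ contains no ball of radius $\varrho$, and every point of $\mathcal B$ passes the stopping test. It therefore stops after $\tilde O(|E|N+|E|^3)=\tilde O(N^3)$ expected operations. By (A.7), the final point satisfies $\|u-u^\star\|\le2\Lambda\delta$.

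Set $\xi=\chi(u)$, $\theta=-B\nabla f(\xi)$ and $x=\nabla G(\theta)$. The Lipschitz bounds give $\|\xi-\chi(u^\star)\|\le2\Lambda^2\delta$ and $\|x-\chi(u^\star)\|\le2\Lambda^3\delta$. Hence $\|x-\xi\|\le1/\Lambda$. By (A.5) we have $\Phi\le3D$, and Lemma 2(i) supplies the required pair.

Finally, run whichever of this method and Algorithm 3 has the smaller bound. The claim follows from $TN\kappa^{1/3}\le T^{14/9}N\kappa^{4/9}$ and

$$\min\{N^3,\ T^{7/4}N^{3/4}\kappa^{1/2}\}\le(N^3)^{1/9}\big(T^{7/4}N^{3/4}\kappa^{1/2}\big)^{8/9}=T^{14/9}N\kappa^{4/9}.\qquad∎$$

## References

Agarwal, N., Bullins, B., and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18.

Baillon, J.-B. and Cominetti, R. (2008). Markovian traffic equilibrium. *Mathematical Programming*, 111.

Beckmann, M., McGuire, C. B., and Winsten, C. B. (1956). *Studies in the Economics of Transportation*. Yale University Press.

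Calderone, D. and Sastry, S. S. (2017). Markov decision process routing games. *ICCPS*.

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2024). A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*. arXiv:2311.10886.

Doikov, N. and Nesterov, Y. (2020). Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 30.

Gasnikov, A., Gasnikova, E., Dvurechensky, P., Ershov, E., and Lagunovskaya, A. (2015). Efficient calculation of stochastic equilibriums in the Beckmann's and stable dynamic models. arXiv:1505.07492.

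Guillou, A., Boursier, E., Durmus, A., Moulines, E., and Ocello, A. (2026). Mirror-Prox for episodic mean-field games: Linear and last-iterate convergence. arXiv:2612.31259.

Lee, Y. T., Sidford, A., and Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.

Marteau-Ferey, U., Bach, F., and Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*.

Martínez-Rubio, D., Bullins, B., Guzmán, C., and Molina, M. (2026). Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

Monteiro, R. D. C. and Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23.

Moreno, B. M., Brégère, M., Gaillard, P., and Oudjane, N. (2023). Efficient model-based concave utility reinforcement learning through greedy mirror descent. arXiv:2311.18346.

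Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.

Ouyang, Y. (2026). An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

Oyama, Y., Hara, Y., and Akamatsu, T. (2020). Markovian traffic equilibrium assignment based on network generalized extreme value model. arXiv:2009.02033.

Schlaginhaufen, A. and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.

Wardrop, J. G. (1952). Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, 1.

Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11.

Yu, Y., Calderone, D., Li, S. H. Q., Ratliff, L. J., and Açıkmeşe, B. (2019). Variable demand and multi-commodity flow in Markovian network equilibrium. arXiv:1901.08731.

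Ziebart, B. D., Bagnell, J. A., and Dey, A. K. (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.
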